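\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=0.94in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\mathsf{SU}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
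\newcommand{\bra}[1]{\langle #1|}

\title{The query complexity of diamond-distance tomography\\ for compact groups of unitary channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrary $d$-dimensional unitary channel can be learned to diamond distance $\eps$ with $\Theta(d^2/\eps)$ queries, and He, Li, and Yang recently showed that these queries can be made in parallel. We ask what replaces $d^2$ when the unitary is promised to lie in a known compact group of dimension $D$ and rank $r$. For every connected group that acts irreducibly, and for every simple Lie group in every representation, we prove that the query complexity is $\Theta(D/\eps)$, with constants independent of the group and of the Hilbert space. The protocol is parallel and inverse-free, while the lower bound allows sequential and inverse queries. For an arbitrary compact group, $\cO((D+r\log r)/\eps)$ parallel queries suffice once $\eps$ is small, and this is the best possible bound in terms of $D$ and $r$. Indeed, diagonal unitaries cost $\Theta(d\log d/\eps)$ queries without the inverse and $\Theta(d/\eps)$ with it. As applications, we obtain tight bounds for bosonic and fermionic linear optics, and show that the logarithmic factor in the Pauli-dimension algorithm of Grewal and Liang is necessary for forward queries.
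\end{abstract}

\tableofcontents

\section{Introduction}

Few physical devices can implement every unitary on their Hilbert space. An interferometer, a free-fermion evolution, or a system driven by a fixed set of control Hamiltonians produces unitaries from a compact group $G$, whose dimension is often exponentially smaller than that of the space on which it acts. The natural tomography problem for such a device is to recover an unknown $U\in G$ from black-box queries to the channel $\mathcal U(\cdot)=U(\cdot)U^\dagger$, with a guarantee that holds on all input states.

For the full unitary group, Haah, Kothari, O'Donnell, and Tang \cite{HKOT23} proved that diamond distance $\eps$ costs $\Theta(d^2/\eps)$ queries. He, Li, and Yang \cite{HLY26} then attained this bound with one layer of parallel queries. Through skew Howe duality, they also learned $m$-mode fermionic linear optics with $\cO(m^2/\eps)$ queries, although the Hilbert space has dimension $2^m$. They point out that a general method for designing such strategies is missing.

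In both of their results, the cost is the number of parameters divided by the error. This is not a general feature of diamond distance: circuits with polynomially many gates can require exponentially many queries \cite{ZLK24}. Nor do the two proofs explain it, since each rests on a duality specific to its representation. We therefore ask:

\begin{center}
\textit{Is the query complexity of learning a compact group of unitaries determined by\\ the dimension of the group, regardless of how the group acts?}
\end{center}

Global phases are invisible, so we may take $G$ to be a closed subgroup of $\su(d)$. A protocol \emph{learns $G$ to accuracy $\eps$} if, for every $U\in G$, it outputs a unitary $\widehat U$ with $\Pr[\|\widehat{\mathcal U}-\mathcal U\|_\diamond\le\eps]\ge 2/3$. Queries are to $\mathcal U$ alone unless the inverse is mentioned. All constants hidden in $\cO$, $\Omega$, and $\Theta$ are universal. Our first theorem gives a positive answer for irreducible groups and for simple groups.

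\begin{theorem}[Query-optimal learning of irreducible groups and simple groups]\label{thm:main}
Let $G\subseteq\su(d)$ be a closed subgroup of dimension $D\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $G$ is connected, and that it either acts irreducibly on $\C^d$ or has a simple Lie algebra. For every $0<\eps\le1$, it can be learned to accuracy $\eps$ with $\cO(D/\eps)$ parallel queries.
\item[(b)] For every $G$ and every $0<\eps\le2^{-14}$, $\Omega(D/\eps)$ queries are necessary, even for sequential protocols with access to $\mathcal U$ and $\mathcal U^{-1}$.
\end{enumerate}
\end{theorem}

Both upper bounds of \cite{HLY26} are instances of part (a), up to constants and the one query that detects fermionic parity. For all remaining groups, including tori and disconnected groups, one more term suffices. Recall that the rank of $G$ is the dimension of a maximal torus.

\begin{theorem}[Learning an arbitrary compact group]\label{thm:general}
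Let $G\subseteq\su(d)$ be a closed subgroup of dimension $D\ge1$ and rank $r$. There is $\eps_G>0$ such that, for every $0<\eps\le\eps_G$, the group can be learned to accuracy $\eps$ with
$$
\cO\left(\frac{D+r\log r}{\eps}\right)
$$
parallel queries.
\end{theorem}

The logarithm cannot be removed. Counting parameters gives the wrong answer already for the group $\mathsf T_d\subseteq\su(d)$ of diagonal unitaries, and the failure is caused by the lack of inverse queries.

\begin{theorem}[Diagonal unitaries]\label{thm:diagonal}
Let $d\ge2$ and $0<\eps\le2^{-14}$. Learning $\mathsf T_d$ to accuracy $\eps$ takes $\Theta(d\log d/\eps)$ queries to $\mathcal U$, and $\Theta(d/\eps)$ queries to $\mathcal U$ and $\mathcal U^{-1}$. Both upper bounds are parallel, and both lower bounds hold for sequential protocols.
\end{theorem}

It follows that Theorem \ref{thm:general} is tight throughout the possible range $r\le D\le\cO(r^2)$. To see this, fix $1\le m\le r+1$ and take the block-diagonal subgroup of $\su(r+1)$ with one block of size $m$ and all other blocks of size one. It has rank $r$ and dimension $D=r+m^2-m$, and it contains $\mathsf T_{r+1}$. By Theorems \ref{thm:main}(b) and \ref{thm:diagonal}, it needs $\Omega((D+r\log r)/\eps)$ queries.

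Three limitations should be noted. For an individual group with $r\log r\gg D$ that is not covered by Theorem \ref{thm:main}(a), our bounds can differ by a logarithmic factor. The threshold $\eps_G$ depends on the group, and this is unavoidable (Remark \ref{rem:threshold}). Finally, we bound queries only, and make no claim about gate complexity.

\subsection{Prior work}

To our knowledge, tight bounds that are uniform over groups and representations were not previously available. We review the closest results.

\paragraph{Tomography in diamond distance.} Besides \cite{HKOT23,HLY26}, Scully and Zhou \cite{SZ26} gave a parallel protocol for $\U(d)$ with $\cO(d^2\log d/\eps)$ queries. Later work obtained $\cO(d(d+\log(1/\delta))/\eps)$ parallel queries at failure probability $\delta$ \cite{QFT26}, and completed the characterization for unstructured channels \cite{CO26}. Among structured families, Christensen and Zhao \cite{CZ26} treated linear optics, Grewal and Liang \cite{GL25} treated unitaries with a restricted Pauli spectrum, and Yoshida, Okigami, Posta, and Grinko \cite{YOPG26} learned channels that are covariant under a known group, with $1/\eps^2$ scaling.

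\paragraph{Covariant estimation of group elements.} Chiribella, D'Ariano, and Sacchi \cite{CDS05} determined the form of optimal estimation strategies for compact groups, and Hayashi \cite{Hay16} developed a Fourier-analytic formulation. Chiribella, D'Ariano, and Perinotti \cite{CDP08} showed that parallel strategies are optimal for invariant losses. These results reduce the problem to an optimization over probe states. Our contribution is to estimate its value uniformly in the group. The probe we use is a kernel of Jackson type. Jackson-type approximation on a fixed compact Lie group is classical \cite{CK88}, but here the constants must not depend on the group.

\paragraph{Many phases and the role of the inverse.} Estimation of many phases has been studied under mean squared error, see for instance \cite{GD22}. Diamond distance requires all phases to be correct simultaneously. Our $\cO(d/\eps)$ bound with inverses is a continuous analogue of the robust recovery of $d$ noisy bits with $\cO(d)$ queries, due to Buhrman, Newman, R\"ohrig, and de Wolf \cite{BNRW07}. Tang and Wright \cite{TW25} showed that the speedups of amplitude amplification and estimation need the inverse. Theorem \ref{thm:diagonal} gives a separation for tomography itself.

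\subsection{Applications}

\subsubsection{Query-optimal tomography of linear optics}

An $m$-mode interferometer acts on $N$ photons through the $N$-th symmetric power of an $m\times m$ unitary. Errors in that matrix are amplified by a factor $N$, so learning it from single-photon queries costs $\Theta(m^2N/\eps)$ by \cite{HKOT23}. Querying the $N$-photon channel removes the dependence on $N$.

\begin{corollary}\label{cor:optics}
For $m\ge3$ and $0<\eps\le2^{-14}$, each of the following families has query complexity $\Theta(m^2/\eps)$, attained in parallel:
\begin{enumerate}
\item[(i)] passive bosonic linear optics on $m$ modes, restricted to any fixed number $N\ge1$ of photons;
\item[(ii)] passive fermionic linear optics on $m$ modes, restricted to any fixed number $1\le N<m$ of particles;
\item[(iii)] parity-preserving active fermionic linear optics on $m$ modes.
\end{enumerate}
\end{corollary}

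\begin{proof}[Proof of Corollary \ref{cor:optics}]
These families are nontrivial representations of the simple groups $\su(m)$, $\su(m)$, and $\mathsf{Spin}(2m)$. Apply Theorem \ref{thm:main}.
\end{proof}

The upper bound in (iii) is due to \cite{HLY26}. The corollary shows that it is optimal.

\subsubsection{A tight bound for unitaries of bounded Pauli dimension}

A unitary on qubits has Pauli dimension at most $k$ if its Pauli expansion is supported on a subgroup of order $2^k$. Grewal and Liang \cite[Theorem 1.2]{GL25} learn such unitaries with $\cO(k2^k/\eps)$ forward queries. They prove a lower bound of $\Omega(2^k/\eps)$ and ask whether the factor $k$ is needed.

\begin{corollary}\label{cor:pauli}
For $0<\eps\le2^{-14}$, learning unitaries of Pauli dimension at most $k$ on $k$ or more qubits requires $\Omega(k2^k/\eps)$ forward queries.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:pauli}]
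Every diagonal unitary on $k$ qubits is supported on $\{I,Z\}^{\otimes k}$. Apply Theorem \ref{thm:diagonal} with $d=2^k$.
\end{proof}

\subsection{Technical overview}

A covariant strategy is described by a function $f$ on the group, and its error has density $|f|^2$. The function must be concentrated near the identity, and it may involve only those irreducible representations that occur in $U^{\otimes n}$. For a general representation, this set has no description as simple as Schur--Weyl duality.

\paragraph{One probe for all representations.} We avoid describing that set. Let $\rho$ be the Weyl vector of a simple group. We show that $\cO(D)$ copies of any irreducible representation contain $V_{a\rho}$, where $a$ is at least the factor by which the representation amplifies small rotations. We then take $f\propto\chi_{(a-1)\rho}^4$. This character is a product over the positive roots, so the error distribution is an explicit gas of interacting eigenphases. We prove that all root angles are simultaneously $\cO(1/a)$, with no logarithmic loss. The amplification factor therefore cancels, and only $D$ remains.

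\paragraph{Several sectors and conserved charges.} In a reducible representation, the simple factors compete for queries. A proportionally fair allocation among the sectors serves all of them at once, and a median over repeated estimates accounts for the term $r\log r$. The continuous center is learned by Jordan's gradient algorithm \cite{Jor05}, run with a Gaussian inside the polytope of charges. Its cost is the product of the mean norm and the mean width of that polytope, which is controlled by a recent theorem of Bizeul \cite{Biz26}.

\paragraph{Why forward queries cost a logarithm.} With inverse queries, a probe for one phase can vanish outside an arc of length $\eps$ and still have mean absolute frequency $\cO(1/\eps)$. No union bound over the phases is then needed. Forward queries produce only nonnegative frequencies, so the probe lies in a Hardy space and cannot vanish on an arc. We express this obstruction as an operator inequality, which then applies to probes entangled across all the phases.

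\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and $\T=\R/2\pi\Z$, and we let $\nu$ be the uniform probability measure on $\T$. The letter $C$ denotes a universal constant that may change from line to line. Operator norms are written $\|\cdot\|$. The diamond norm is the unnormalized completely bounded trace norm. It is submultiplicative, and
\begin{equation}\label{eq:diamond}
\|\mathcal U-\mathcal V\|_\diamond\le2\min_{\phi\in\R}\|U-e^{\I\phi}V\|.
\end{equation}
A protocol is \emph{parallel} if it prepares one joint input state, applies all queries to it at once, and then processes the outputs. In particular, it may measure some outputs and use the result to act on the others.

\begin{fact}[Median trick]\label{fact:median}
Suppose that each of $R$ independent estimates of a point in a pseudometric space is within $t$ of it, except with probability $\beta$. Select an estimate that is within $2t$ of more than half of the estimates. It is within $3t$ of the point, except with probability at most $2^R\beta^{R/2}$.
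\end{fact}

\subsection{Representation theory}

We refer to \cite{BtD85} for background. Let $H$ be a simply connected compact simple Lie group of rank $r$, with center $Z(H)$. We use the Hermitian convention, in which group elements are written $e^{\I X}$. Fix a Cartan subalgebra $\mathfrak t$ with positive roots $\Phi^+$, and put $\rho=\frac12\sum_{\alpha\in\Phi^+}\alpha$. The irreducible representation of highest weight $\mu$ is $(U_\mu,V_\mu)$, and $\chi_\mu$ is its character. We also write $U_\mu(X)$ for its action on the Lie algebra. A \emph{conjugate} of a weight is its image under an element of the Weyl group. For instance, $-\rho$ is a conjugate of $\rho$.

By the classification, $r^2\le\dim H\le Cr^2$ and $|Z(H)|\le r+1$. There are finitely many $H$ with $r\le8$, and all others are of type $A$, $B$, $C$, or $D$. These have coordinates $x_1,\dots,x_m$. In type $A$, we have $m=r+1$, $\sum_ix_i=0$, and positive roots $x_i-x_j$ for $i<j$. In the other types, $m=r$ and the positive roots are $x_i\pm x_j$ for $i<j$, together with $x_i$ in type $B$ and $2x_i$ in type $C$.

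We measure sizes in the adjoint representation:
$$
|X|:=\|\mathrm{ad}_X\|,\qquad \delta(h):=\|\mathrm{Ad}_h-\id\|,\qquad \ell(\mu):=\max_{|X|\le1}\|U_\mu(X)\|.
$$
For $x\in\mathfrak t$, we have $|x|=\max_\alpha|\alpha(x)|$ and $\delta(e^{\I x})=2\max_\alpha|\sin(\alpha(x)/2)|$. The function $\delta(g^{-1}h)$ is a pseudometric on $H$. The amplification factor $\ell$ is subadditive, because $V_{\mu+\mu'}\subseteq V_\mu\otimes V_{\mu'}$. The conjugates of the fundamental alcove fill $\{|x|\le2\pi\}$, so every element of the maximal torus equals $e^{\I x}$ for some $x$ in this set.

\begin{lemma}\label{lem:lift}
For every $h\in H$ there is $z\in Z(H)$ such that $\|U_\mu(hz^{-1})-\id\|\le2\pi\,\ell(\mu)\,\delta(h)$ for all $\mu$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
It suffices to write $h=ze^{\I X}$ with $|X|\le2\pi\delta(h)$. After conjugation, $h=e^{\I x}$ with $x\in\mathfrak t$ and $|x|\le2\pi$. If $\delta(h)\ge1$, take $X=x$. Otherwise, each $\alpha(x)$ is congruent modulo $2\pi$ to some $\theta_\alpha$ with $|\theta_\alpha|\le\pi\delta(h)/2<\pi/2$. If $\alpha=\beta+\gamma$ for roots $\alpha,\beta,\gamma$, then $\theta_\alpha-\theta_\beta-\theta_\gamma$ is a multiple of $2\pi$ of modulus less than $2\pi$, so it vanishes. Define $X\in\mathfrak t$ by $\alpha(X)=\theta_\alpha$ for the simple roots. By induction on the height, this holds for all positive roots. Hence $he^{-\I X}$ is central and $|X|\le\pi\delta(h)/2$.
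\end{proof}

We need two known facts about tensor products. The first is a standard consequence of the Borel--Weil theorem, see \cite{Kum10}. The second is the Parthasarathy--Ranga Rao--Varadarajan conjecture, proved for two factors by Kumar \cite{Kum88} and Mathieu \cite{Mat89}. It extends to $n$ factors by induction.

\begin{fact}[Additivity]\label{fact:add}
If $V_\lambda\subseteq\bigotimes_{t=1}^nV_{\mu_t}$ and $V_{\lambda'}\subseteq\bigotimes_{t=1}^nV_{\mu'_t}$, then $V_{\lambda+\lambda'}\subseteq\bigotimes_{t=1}^nV_{\mu_t+\mu'_t}$.
\end{fact}

\begin{fact}[PRV components]\label{fact:prv}
If a dominant weight $\lambda$ equals $\sum_{t=1}^nw_t\mu_t$ for Weyl group elements $w_t$, then $V_\lambda\subseteq\bigotimes_{t=1}^nV_{\mu_t}$.
\end{fact}

\subsection{Convex geometry}

For a convex body $K\subseteq\R^s$ with the origin in its interior, let $\|y\|_K=\min\{t\ge0:y\in tK\}$ and $h_K(x)=\max_{y\in K}x\cdot y$. Let $\gamma$ be a standard Gaussian vector. The following estimate builds on work of Bizeul and Klartag \cite{BK25}; see also \cite{PP26}. It is trivial for $s=1$, and we use it only in Section \ref{sec:charges}.

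\begin{fact}[{\cite[Corollary 1.5]{Biz26}, in Gaussian form}]\label{fact:mm}
Every convex body in $\R^s$ has an invertible affine image $K$, with the origin in its interior, such that $\E\|\gamma\|_K\cdot\E h_K(\gamma)\le Cs\log(2s)$.
\end{fact}

\section{Constructing the learning algorithm}

\subsection{Covariant learning from a function on the group}

We use the covariant framework of \cite{CDS05,Hay16} in the following form.

\begin{lemma}\label{lem:probe}
Let $R$ be a finite-dimensional unitary representation of a compact group $\Gamma$. Let $f\in\mathbb L^2(\Gamma)$ be a unit vector in the span of the matrix coefficients of $R$. One application of $R(g)$ suffices to produce an estimate $\hat g$ such that $\hat g^{-1}g$ has density $|f|^2$ with respect to Haar measure.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:probe}]
Let $\mathcal M$ be the span of the matrix coefficients. The map $v\otimes\bar w\mapsto\bra wR(\cdot)\ket v$ is onto $\mathcal M$, and it intertwines $R(g)\otimes\id$ with right translation by $g$. Therefore $\mathcal M$ is unitarily equivalent to a subrepresentation of $R\otimes\id$. Prepare the vector corresponding to $f$, apply $R(g)$, and map back to $\mathcal M$. The result is the wavefunction $x\mapsto f(xg)$. Measure $x$ and output $\hat g=x^{-1}$.
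\end{proof}

\subsection{Finding the probe inside an arbitrary representation}

For the rest of this section, $H$ is simple and simply connected.

\begin{lemma}[Multiples of the Weyl vector]\label{lem:contain}
There is a positive integer $B_H\le C\dim H$ with the following property. For every dominant weight $\mu$, there is an integer $b\ge\ell(\mu)$ such that $V_{2b\rho}\subseteq V_\mu^{\otimes B_H}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:contain}]
By Fact \ref{fact:add} and the subadditivity of $\ell$, it suffices to treat each fundamental weight $\omega$. By Fact \ref{fact:prv}, it then suffices to write $2b\rho$, for some $b\ge\ell(\omega)$, as a sum of exactly $B_H$ conjugates of $\omega$.

\emph{Rank at most $8$.} The conjugates of $\omega$ sum to zero and span the rational weight space. Hence some positive integer multiple of $2\rho$ is a nonnegative integer combination of them. Repeating this combination makes $b$ as large as required. Passing to a common multiple makes the number of terms the same for all $\omega$. There are finitely many cases, so $B_H\le C$.

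For higher rank, note that $|x_i|\le|x|$ for every $i$. We also use a dealing argument. Suppose that a nonnegative integer vector $v$ has entries at most $B$ and sum at most $jB$. List each index $i$ exactly $v_i$ times in a row, and deal the list cyclically into $B$ piles. No pile receives an index twice. Thus $v$ is a sum of $B$ indicator vectors $\mathbf 1_S$ with $|S|\le j$, and all these sets have size $j$ if the sum of $v$ is $jB$.

\emph{Type $A$.} Weights are taken modulo $(1,\dots,1)$, and the conjugates of the $j$-th fundamental weight are the vectors $\mathbf 1_S$ with $|S|=j$. Passing to the dual representation preserves $\ell$ and $V_{2b\rho}$, so we may assume $j\le m/2$. We have $\ell(\omega)\le j$. The vector $v_i=j(2m+1-2i)$ represents $2j\rho$. Its entries are at most $m^2$ and its sum is $jm^2$. Dealing proves the claim with $B_H=m^2$ and $b=j$.

\emph{Types $B$, $C$, and $D$.} Here $\omega$ has $j$ nonzero coordinates, all of modulus $\kappa\in\{\frac12,1\}$, so $\ell(\omega)\le j$. The Weyl group contains all permutations and all even sign changes. Put $j'=\lceil j/2\rceil$ and let $|S|\le j'$. Then $S$ misses at least four coordinates, and some conjugate $v$ of $\omega$ equals $\kappa$ on $S$. Split the complement of $S$ into three possibly empty parts whose sizes have equal parity. Changing the signs of $v$ on any two parts gives another conjugate. These three conjugates and $v$ sum to $4\kappa\mathbf 1_S$. It follows that $4\cdot\mathbf 1_S$ is a sum of eight conjugates: use $S$ twice if $\kappa=\frac12$, and use $S$ and the empty set if $\kappa=1$.

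The entries of $2\rho$ are integers in $[0,2m]$. By dealing, $2j'\rho$ is a sum of $2m^2$ vectors $\mathbf 1_S$ with $|S|\le j'$. Hence $8j'\rho$ is a sum of $B_H=16m^2$ conjugates, and $b=4j'\ge j$.
\end{proof}

\subsection{Concentration of the probe}

\begin{lemma}[Uniform concentration]\label{lem:conc}
Let $a\ge2$ be even, and let $h\in H$ have density proportional to $|\chi_{(a-1)\rho}|^8$. Then, with $p=\max\{1,r/6\}$,
$$
\big(\E\,\delta(h)^p\big)^{1/p}\le\frac Ca.
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
The Weyl character and denominator formulas give
$$
\chi_{(a-1)\rho}(e^{\I x})=\prod_{\alpha\in\Phi^+}\frac{\sin(a\alpha(x)/2)}{\sin(\alpha(x)/2)}.
$$
Let $L=\{x\in\mathfrak t:\alpha(x)\in2\pi\Z\text{ for all }\alpha\}$. By the Weyl integration formula, the root angles of $h$ are those of a point $x\in\mathfrak t/L$ with density
$$
\frac1{\mathcal Z}\prod_{\alpha\in\Phi^+}w(\alpha(x)),\qquad w(u):=\frac{\sin^8(au/2)}{(a\sin(u/2))^6},
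$$
relative to the uniform probability measure. Put $\ang u:=\max\{1,a|\sin(u/2)|\}$. We will use the elementary bounds
\begin{equation}\label{eq:elementary}
\frac{\sin^8(au/2)}{\ang u^{6}}\le w(u)\le\frac1{\ang u^{6}},\qquad
\ang{u+v}\le\ang u+\ang v\le2\ang u\ang v,\qquad
\int_\T\frac{\dd\nu(u)}{\ang u^{2}}\le\frac2a,
\end{equation}
and the identity $\int_\T\log|\sin(u/2)|\dd\nu(u)=-\log2$. Set
$$
\Lambda:=\max_{\alpha\in\Phi^+}\ang{\alpha(x)},\qquad \Pi:=\prod_{\alpha\in\Phi^+}\ang{\alpha(x)}.
$$
Since $\delta(h)\le2\Lambda/a$, our goal is $\E\Lambda^p\le C^p$.

\emph{Step 1: a typical root angle is small.} Choose a fundamental domain $F\subseteq\{|x|\le2\pi\}$ for $L$. The set $F/a$ embeds in $\mathfrak t/L$ with measure $a^{-r}$. For $x$ uniform in $F/a$, each $a\alpha(x)$ is uniform modulo $2\pi$, and $\ang{\alpha(x)}\le\pi$. Jensen's inequality gives $\mathcal Z\ge a^{-r}(2^8\pi^6)^{-|\Phi^+|}$. Under the uniform measure on $\mathfrak t/L$, the $r$ simple roots are independent and uniform on $\T$. Keeping only their factors, we obtain
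\begin{equation}\label{eq:bulk}
\E\Pi^4\le\frac1{\mathcal Z}\int\Pi^{-2}\le\frac{(2/a)^r}{\mathcal Z}\le C^{|\Phi^+|}.
\end{equation}
As $\Lambda\le\Pi$, this proves the lemma for $r\le8$.

From now on $r\ge9$. We may sample $x$ from $\T^m$ with the same density, since the natural map $\T^m\to\mathfrak t/L$ is a surjective homomorphism.

\emph{Step 2: no coordinate is an outlier.} Let $\Pi_i$ be the product of $\ang{\alpha(x)}$ over the at most $2m$ positive roots that involve $x_i$. Let $\Pi_i^*$ be its minimum over $x_i$, with the other coordinates fixed. Conditioned on those coordinates, $x_i$ has density proportional to the product of $w(\alpha(x))$ over the same roots.

Consider the interval of length $2\pi/a$ centered at a minimizer. On it, each factor of $\Pi_i$ is at most $1+\pi$ times its value at the center, and each $a\alpha(x)$ is uniform modulo $2\pi$. By Jensen's inequality, the conditional normalizing constant is at least $a^{-1}C^{-m}(\Pi_i^*)^{-6}$. By \eqref{eq:elementary}, the unnormalized conditional mean of $\Pi_i$ is at most $\int\Pi_i^{-5}\dd\nu(x_i)\le2/a$. Therefore
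\begin{equation}\label{eq:conditional}
\E Y_i\le C^m,\qquad\text{where }Y_i:=\Pi_i/(\Pi_i^*)^6.
\end{equation}

Next, we claim that $\Pi_i^*\le2\Pi_j$ for every $j$. This is clear for $j=i$. For $j\ne i$, substitute the value $x_j$ for $x_i$ in $\Pi_i$. The factors that did not involve $x_j$ become the factors of $\Pi_j$ that do not involve $x_i$. The factor $\ang{x_i-x_j}$ becomes $1$. The factor $\ang{x_i+x_j}$, if present, becomes $\ang{2x_j}\le2\ang{x_j+x_i}\ang{x_j-x_i}$. This proves the claim.

Every root involves at most two coordinates, so $\prod_j\Pi_j\le\Pi^2$ and hence $\Pi_i^*\le2\Pi^{2/m}$. Thus $\Pi_{\max}:=\max_i\Pi_i$ is at most $2^6\,\Pi^{12/m}\sum_iY_i$. By Cauchy--Schwarz, \eqref{eq:bulk}, \eqref{eq:conditional}, and $|\Phi^+|\le m^2$,
\begin{equation}\label{eq:pimax}
\E\Pi_{\max}^{1/2}\le8\big(\E\Pi^4\big)^{3/(2m)}\big(mC^m\big)^{1/2}\le C^m.
\end{equation}

\emph{Step 3: from coordinates to roots.} In type $A$, put $\Lambda_0=\Lambda$. In the other types, let $\Lambda_0$ be the maximum of all $\ang{x_i\pm x_j}$ with $i\ne j$ and all $\ang{2x_i}$. For $l\notin\{i,j\}$,
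$$
\ang{x_i\pm x_j}\le2\ang{x_i\pm x_l}\ang{x_l-x_j},\qquad \ang{2x_i}\le2\ang{x_i+x_l}\ang{x_i-x_l}.
$$
Multiplying over $m-2$ values of $l$ gives $\Lambda_0^{m-2}\le2^m\Pi_{\max}^2$. Since $m/6\le(m-2)/4$ and $p\le m/6$, equation \eqref{eq:pimax} implies $\E\Lambda_0^p\le C^p$. In types $A$, $C$, and $D$ we have $\Lambda\le\Lambda_0$, and the proof is finished.

\emph{Step 4: the short roots of type $B$.} We must rule out that all coordinates gather near $\pi$. Let $\mathsf F$ be the event that $\sin^2(x_i/2)\ge1/2$ for every $i$. Outside $\mathsf F$, some $l$ has $\cos^2(x_l/2)>1/2$, so $\ang{x_l}\le\ang{2x_l}$. Then $\ang{x_i}\le\ang{x_i-x_l}+\ang{x_l}\le2\Lambda_0$ for all $i$, and $\Lambda\le2\Lambda_0$.

The shift $x\mapsto x'=x+(\pi,\dots,\pi)$ preserves the uniform measure, $\Lambda_0$, and the factors of the density that come from long roots. It also preserves each $\sin^8(ax_i/2)$, because $a$ is even. Thus the density at $x$ equals $\prod_i\cot^6(x_i/2)$ times the density at $x'$. On $\mathsf F$ we have $|\cot(x_i/2)|\le|\sin x_i|\le\Lambda_0/a\le1$, and always $\Lambda\le a$. Hence, on $\mathsf F$,
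$$
\Lambda^p\prod_i\cot^6(x_i/2)\le a^p(\Lambda_0/a)^{6m}\le\Lambda_0^p.
$$
Changing variables to $x'$ gives $\E[\Lambda^p\mathbf 1_{\mathsf F}]\le\E\Lambda_0^p$. Altogether, $\E\Lambda^p\le(2^p+1)\E\Lambda_0^p\le C^p$.
\end{proof}

We combine the three lemmas into the primitive used below. A \emph{batch} of $V_\mu$ consists of $4B_H$ parallel applications of $U_\mu(g)$.

\begin{corollary}\label{cor:primitive}
Let $\mu_1,\dots,\mu_q$ be dominant weights, not all zero and not necessarily distinct. From one batch of each $V_{\mu_t}$, we can produce an estimate $\hat g$ of $g\in H$ such that
$$
\big(\E\,\delta(\hat g^{-1}g)^p\big)^{1/p}\le\frac{C}{\sum_t\ell(\mu_t)},\qquad p=\max\{1,r/6\}.
$$
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:primitive}]
By Lemma \ref{lem:contain} and the inclusion $V_{\lambda+\lambda'}\subseteq V_\lambda\otimes V_{\lambda'}$, the batches together contain $V_{a\rho}^{\otimes4}$ for some even $a\ge2\sum_t\ell(\mu_t)$. Fact \ref{fact:prv} gives $V_0\subseteq V_\rho^{\otimes4}$. By Fact \ref{fact:add}, every constituent of $V_{(a-1)\rho}^{\otimes4}$ therefore occurs in $V_{a\rho}^{\otimes4}$. Apply Lemma \ref{lem:probe} with $f\propto\chi_{(a-1)\rho}^4$, and then Lemma \ref{lem:conc}.
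\end{proof}

\section{Proof of Theorem \ref{thm:main}}

In part (a), the group $G$ is semisimple. Indeed, if it is irreducible, its center consists of scalars of determinant one and is finite. Hence $G$ is the image of a representation $g\mapsto U(g)$ of $H=H_1\times\dots\times H_k$, where each $H_i$ is simple and simply connected, and $\sum_i\dim H_i=D$.

\subsection{Irreducible groups}

Here $\C^d=\bigotimes_iV_{\mu_i}$ with every $\mu_i\ne0$. Thus $n$ parallel queries provide $n$ applications of $U_{\mu_i}(g_i)$ for every $i$, on separate tensor factors. Assume $n\ge4\max_iB_{H_i}$. For factor $i$, form $\lfloor n/(4B_{H_i})\rfloor\ge n/(8B_{H_i})$ batches, and leave the remaining copies of $V_{\mu_i}$ in a fixed state. Corollary \ref{cor:primitive} yields $\hat g_i$ with
$$
\ell(\mu_i)\,\E\,\delta(\hat g_i^{-1}g_i)\le\frac{C\dim H_i}{n}.
$$
By Lemma \ref{lem:lift}, there is $z\in Z(H)$ such that
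\begin{equation}\label{eq:sum}
\|U(\hat gz)-U(g)\|\le2\pi\sum_i\ell(\mu_i)\,\delta(\hat g_i^{-1}g_i).
\end{equation}
The right-hand side has mean at most $CD/n$. Since $U(z)$ is a scalar, Markov's inequality and \eqref{eq:diamond} show that $\widehat U=U(\hat g)$ succeeds with $n=\cO(D/\eps)$.

\subsection{Simple groups}

Now $k=1$, but the representation may be reducible. Let $0<\eta\le1/100$. Run the preceding protocol in an irreducible subspace $V_\mu$ with the largest $\ell(\mu)$. The element $z$ in Lemma \ref{lem:lift} does not depend on the representation. Hence, after $\cO(D/\eta)$ queries and with probability at least $0.9$,
\begin{equation}\label{eq:modcenter}
\|U(\hat g)^{-1}U(g)-U(z)\|\le\eta\quad\text{for some }z\in Z(H).
\end{equation}
It remains to estimate $z$, which can give different phases to different subspaces. We do this by standard phase estimation with GHZ states.

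Let $\zeta_0,\dots,\zeta_J$, with $J\le r$, be the distinct characters of $Z(H)$ that occur in $\C^d$. Choose corresponding unit eigenvectors $v_j$, and put $\xi_j=\zeta_j/\zeta_0$. Let $q_*$ be the largest power of two not exceeding $\min\{1/(100\eta),|Z(H)|\}$. For $j\in[J]$ and $q=1,2,4,\dots,q_*$, send $(v_0^{\otimes q}+v_j^{\otimes q})/\sqrt2$ through $q$ queries, and then apply $U(\hat g)^{-1}$ to each output. These inputs do not depend on $\hat g$, so the protocol stays parallel.

By \eqref{eq:modcenter}, the resulting state is within $q\eta\le1/100$ of $(v_0^{\otimes q}+\xi_j(z)^qv_j^{\otimes q})/\sqrt2$, up to a global phase. With $\cO(\log(r+1))$ repetitions of each test, we estimate all the numbers $\xi_j(z)^q$ to within $1/2$, with joint probability at least $0.9$. This takes $\cO(r\log(r+1)/\eta)=\cO(D/\eta)$ queries.

Choose any $\hat z\in Z(H)$ that agrees with all these estimates to within $1/2$. Write $\xi_j(\hat z)/\xi_j(z)=e^{\I\theta_j}$ with $|\theta_j|\le\pi$. Then $|e^{\I q\theta_j}-1|\le1$ for every tested $q$, and induction over the powers of two gives $|q_*\theta_j|\le\pi/3$. If $|Z(H)|\le1/(100\eta)$, this forces $\theta_j=0$, because $\theta_j$ is a multiple of $2\pi/|Z(H)|$. Otherwise, $|\theta_j|\le C\eta$. In both cases, $U(\hat g\hat z)$ is within $C\eta$ of $U(g)$ in diamond distance. Taking $\eta$ to be a small constant multiple of $\eps$ completes the proof of part (a).

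\subsection{The lower bound}\label{sec:lower}

We localize the dimension-counting argument of \cite{FGGS99}; see \cite{HLS26} for a related use. The proof needs only success probability $1/2$.

Let $\mathfrak g$ be the Lie algebra of $G$, a $D$-dimensional space of traceless Hermitian matrices, and give it the norm $\|X\|_*:=\|[X,\cdot\,]\|_\diamond$. Testing on $\ket u\bra v$, for eigenvectors with the two extreme eigenvalues, shows $\|X\|\le\|X\|_*$. Let $R=2^{12}\eps\le1/4$. By volume comparison, the ball $\|X\|_*\le R$ contains a set $\mathcal X$ of at least $2^{10D}$ points whose pairwise distances exceed $4\eps$. In a Banach algebra, elements of norm at most $R$ satisfy
$$
\|e^A-e^B-(A-B)\|\le(e^R-1)\|A-B\|\le\tfrac12\|A-B\|.
$$
Apply this with $A=\I[X,\cdot\,]$ and $B=\I[Y,\cdot\,]$. It shows that the channels of $e^{\I X}$, for $X\in\mathcal X$, are more than $2\eps$ apart. A learning protocol therefore identifies $X\in\mathcal X$, by some POVM $\{E_X\}$.

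Purify an $n$-query protocol. Each query has the form $e^{\I S\otimes X}$, where $\|S\|\le1$ and $S$ selects a forward or an inverse query. The part of the final state $\ket{\Psi_X}$ that is homogeneous of degree $j$ in $X$ has norm at most $(nR)^j/j!$. Let $t=\lceil2enR\rceil+3$. The terms of degree above $t$ have total norm at most $\sum_{j>t}2^{-j}\le1/8$. The other terms lie in a subspace that does not depend on $X$ and has dimension at most $\binom{D+t}{t}\le2^{D+t}$. If $P$ projects onto this subspace, then
$$
\frac12\le\frac1{|\mathcal X|}\sum_{X\in\mathcal X}\bra{\Psi_X}E_X\ket{\Psi_X}\le\frac2{|\mathcal X|}\sum_{X\in\mathcal X}\tr(PE_X)+\frac1{32}\le2^{1+t-9D}+\frac1{32}.
$$
Thus $t\ge9D-3$, which gives $n\ge D/(eR)=\Omega(D/\eps)$. This completes the proof of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:general}}

Write $\mathfrak g=\mathfrak h\oplus\mathfrak z$, with $\mathfrak h$ semisimple and $\mathfrak z$ central. Let $H=H_1\times\dots\times H_k$ be the simply connected group of $\mathfrak h$, acting by $g\mapsto U(g)$, and let $s=\dim\mathfrak z$. Then $k+s\le r$. Split $\C^d$ into irreducible \emph{sectors} of the identity component of $G$. Sector $t$ has the form $\bigotimes_iV_{\mu_{it}}$, and $Y\in\mathfrak z$ acts on it by a scalar $c_t(Y)$. The protocol has three groups of queries, all made in one layer. The second is omitted if $k=0$, and the third if $s=0$.

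\subsection{Reducing to a neighborhood of the identity}

By \cite[Theorem 1.1]{HLY26}, or by Theorem \ref{thm:main}(a) for $\su(d)$, any unitary can be learned to accuracy $\eta$ with $\cO(d^2/\eta)$ parallel queries. Apply Fact \ref{fact:median} and round the result to $G$. With $\cO(d^2\eps^{-2/3})$ queries, this gives $U_0\in G$ within diamond distance $\eps^{2/3}$ of $U$, with probability at least $0.9$.

The image of $G$ in the projective unitary group is a closed Lie subgroup with Lie algebra $\mathfrak g$. So for small $\eps$, up to a global phase,
$$
U_0^{-1}U=e^{\I X}e^{\I Y},\qquad X\in\mathfrak h,\quad Y\in\mathfrak z,\quad \|X\|+\|Y\|\le C_G\,\eps^{2/3},
$$
where $C_G$ depends only on $G$. We apply $U_0^{-1}$ to the outputs of all other queries. They then act as queries to $e^{\I(X+Y)}$, and their inputs will not depend on $U_0$.

\subsection{Learning the semisimple part}

Each query register in this group is prepared within one fixed sector, so $e^{\I Y}$ contributes only a global phase. Write $e^{\I X}=U(g)$ and $\ell_{it}=\ell(\mu_{it})$. Let $r_i$ be the rank of $H_i$, and define
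$$
p_i=\max\{1,r_i/6\},\qquad R_i=\left\lceil\frac{\log(10k)}{p_i}\right\rceil,\qquad w_i=4B_{H_i}R_i,\qquad W=\sum_iw_i.
$$
Since $B_{H_i}\le C\dim H_i\le Cr_i^2$, we have $W=\cO(D+r\log r)$.

We allocate queries by the variational argument behind Lozanovskii's factorization \cite{Loz69}. Choose a probability vector $(q_t)$ that maximizes $\sum_iw_i\log\bar\ell_i$, where $\bar\ell_i=\sum_tq_t\ell_{it}$. Every factor acts nontrivially on some sector, so all $\bar\ell_i$ are positive. The derivative in the direction of the point mass at $t$ is nonpositive, which means that
\begin{equation}\label{eq:fair}
\sum_iw_i\frac{\ell_{it}}{\bar\ell_i}\le W\qquad\text{for every sector }t.
\end{equation}

Query sector $t$ exactly $n_t=\lceil q_tn\rceil+W$ times. For factor $i$, run Corollary \ref{cor:primitive} independently $R_i$ times, giving each run $\lfloor n_t/w_i\rfloor\ge q_tn/w_i$ batches from sector $t$. By Markov's inequality for the $p_i$-th moment, each run has error at most $Cw_i/(n\bar\ell_i)$, except with probability $e^{-4p_i}$. Fact \ref{fact:median} then gives $\hat g_i$ with
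$$
\delta(\hat g_i^{-1}g_i)\le\frac{Cw_i}{n\bar\ell_i},
$$
except with probability $2^{R_i}e^{-2p_iR_i}\le1/(10k)$.

With probability at least $0.9$, this holds for all $i$. Apply \eqref{eq:sum} in each sector, with the same $z\in Z(H)$, and use \eqref{eq:fair}. We obtain $\|U(\hat gz)-e^{\I X}\|\le CW/n$, which is at most $\eps/4$ for some $n=\cO(W/\eps)$. The group $U(Z(H))$ is finite, and $e^{\I X}$ is within $C_G\eps^{2/3}$ of the identity. For small $\eps$, we can therefore recognize $U(\hat gz)$ as the element of $U(\hat gZ(H))$ closest to the identity.

\subsection{Learning the central part}\label{sec:charges}

This step is Jordan's algorithm \cite{Jor05} with a Gaussian probe. The choice of the Gaussian follows the use of mean-width estimates in transference theorems \cite{Ban96,BLPS99}.

The polytope $\mathrm{conv}\{c_t\}\subseteq\mathfrak z^*$ has nonempty interior, since an element of $\mathfrak z$ on which all $c_t$ agree is a traceless scalar. Choose a point $c$ and dual coordinates on $\mathfrak z$ and $\mathfrak z^*$ such that $K=\mathrm{conv}\{c_t\}-c$ satisfies Fact \ref{fact:mm}. Elements of $\mathfrak h$ are traceless on each sector. Hence, for every $y\in K$, there is a mixture $\sigma_y$ of normalized sector projections such that
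$$
\tr\big(\sigma_y(X+Y)\big)=(c+y)\cdot Y\qquad\text{for all }X\in\mathfrak h,\ Y\in\mathfrak z.
$$
Choose it measurably in $y$, and let $\ket{\sigma_y}$ be a purification. In the state $\ket{\sigma_y}^{\otimes n}$, the generator of $n$ parallel queries has mean $n(c+y)\cdot Y$ and variance at most $n\|X+Y\|^2$. Therefore
\begin{equation}\label{eq:kickback}
\Big\|\Big(\big(e^{\I(X+Y)}\big)^{\otimes n}-e^{\I n(c+y)\cdot Y}\Big)\ket{\sigma_y}^{\otimes n}\Big\|\le\sqrt n\,C_G\,\eps^{2/3}.
\end{equation}

Prepare a control register in the positive wavefunction $\phi\in\mathbb L^2(\R^s)$ whose square is the density of $\tau\gamma$, where $\tau=10^{-4}/\E\|\gamma\|_K$. By Markov's inequality, its mass outside $K$ is at most $10^{-4}$. Controlled on $y$, prepare $\ket{\sigma_y}^{\otimes n}$, or a fixed state if $y\notin K$. Make the queries and undo the preparation. By \eqref{eq:kickback}, up to a global phase and an error of norm at most $0.02+\sqrt n\,C_G\eps^{2/3}$, the control register is in the state $\phi(y)e^{\I ny\cdot Y}$.

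Measure its momentum and divide by $n$ to obtain $\widehat Y$. In the ideal state, $\Delta=\widehat Y-Y$ is distributed as $\gamma/(2\tau n)$. By \eqref{eq:diamond}, the diamond distance between $e^{\I\widehat Y}$ and $e^{\I Y}$ is at most
$$
\max_tc_t(\Delta)-\min_tc_t(\Delta)=h_K(\Delta)+h_K(-\Delta).
$$
Its mean is $\E h_K(\gamma)/(\tau n)\le Cs\log(2s)/n$. For some $n=\cO(s\log(2s)/\eps)$, the distance is thus at most $\eps/2$ with probability $0.95$. With this choice, the bound in \eqref{eq:kickback} tends to zero like $\eps^{1/6}$. So for small $\eps$, the actual protocol succeeds with probability at least $0.9$.

Finally, output $\widehat U=U_0\,U(\hat gz)\,e^{\I\widehat Y}$. Its diamond error is at most $\eps$ with probability at least $0.7$. The number of queries is
$$
\cO\big(d^2\eps^{-2/3}\big)+\cO\big(W/\eps+dW\big)+\cO\big(s\log(2s)/\eps\big),
$$
which is $\cO((D+r\log r)/\eps)$ once $\eps$ is small enough. This completes the proof of Theorem \ref{thm:general}.

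\begin{remark}\label{rem:threshold}
No bound in terms of $D$, $r$, and $\eps$ alone holds for all groups at a fixed small accuracy. Closed one-parameter subgroups can be arbitrarily dense in $\mathsf T_d$. By continuity, an $n$-query protocol for a subgroup that is dense enough, given $n$ and $\eps$, learns $\mathsf T_d$ to accuracy $2\eps$ with probability at least $1/2$. By Section \ref{sec:lower}, some groups with $D=r=1$ therefore need $\Omega(d/\eps)$ queries.
\end{remark}

\section{Proof of Theorem \ref{thm:diagonal}}

Put $m=d-1$. Up to global phase, the unknown unitary is $U_\theta=\mathrm{diag}(1,e^{\I\theta_1},\dots,e^{\I\theta_m})$ with $\theta\in\T^m$.

\subsection{The upper bounds}

By \eqref{eq:diamond}, it suffices to find every $\theta_j$ to within $\eps/2$. Parallel phase estimation and Fact \ref{fact:median} do this for one phase, with failure probability $1/(3m)$, using $\cO(\log d/\eps)$ forward queries. This gives the bound $\cO(d\log d/\eps)$.

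Now allow inverse queries. Let $\psi\in\mathbb L^2(\T)$ be the unit vector proportional to $\cos(\pi u/\eps)$ on $|u|\le\eps/2$ and zero elsewhere. By Parseval's identity, its mean squared frequency is $\pi^2/\eps^2$. The frequency vector $\mathbf k$ of $\psi^{\otimes m}$ therefore satisfies $\E\|\mathbf k\|_1\le\pi m/\eps$. Let $f$ be the normalized restriction of $\psi^{\otimes m}$ to the frequencies with $\|\mathbf k\|_1\le n:=\lceil100\pi m/\eps\rceil$. Its squared overlap with $\psi^{\otimes m}$ is at least $0.99$, so $|f|^2$ has mass at least $0.99$ on $[-\eps/2,\eps/2]^m$. Every retained monomial is a matrix coefficient of the representation $U_\theta^{\otimes n}\otimes(U_\theta^\dagger)^{\otimes n}$. Lemma \ref{lem:probe} gives a parallel protocol with $2n=\cO(d/\eps)$ queries. Theorem \ref{thm:main}(b) shows that this is optimal.

\subsection{The lower bound for forward queries}

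Let $\mathbb H^2\subseteq\mathbb L^2(\T)$ be the Hardy space, spanned by $e^{\I ku}$ with $k\ge0$. Define operators $0\preceq T,M\preceq\id$ on it by
$$
\langle f,Tf\rangle=\int_{\pi\eps<|u|\le\pi}|f|^2\dd\nu,\qquad Me^{\I ku}=(1-4\eps)^{2k}e^{\I ku}.
$$
The first measures the mass outside a short arc, and the second detects low frequencies. The next lemma is an operator form of the classical two-constants theorem.

\begin{lemma}\label{lem:hardy}
For every $0<\tau\le1$, we have $M\preceq\tau^{-1}T+\tau\id$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hardy}]
Regard $f\in\mathbb H^2$ as an analytic function on the unit disc. Let $F$ be the outer function whose boundary modulus is $\tau$ on the arc $|u|\le\pi\eps$ and $1$ elsewhere. On the circle of radius $\varrho=1-4\eps$, the Poisson kernel is at most $2/(1-\varrho)=1/(2\eps)$. The arc has $\nu$-measure $\eps$, so its harmonic measure from any point of that circle is at most $1/2$. Thus $|F|^2\ge\tau$ on that circle. Since quadratic means of analytic functions increase with the radius,
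$$
\tau\langle f,Mf\rangle\le\int_\T|(fF)(\varrho e^{\I u})|^2\dd\nu(u)\le\|fF\|_2^2\le\langle f,Tf\rangle+\tau^2\|f\|_2^2.
$$
Dividing by $\tau$ finishes the proof.
\end{proof}

Consider a sequential protocol with $n$ forward queries. Round its output to the nearest diagonal channel $\mathcal U_{\hat\theta}$, which at most doubles the error. Applying the two channels to $\ket j\bra0$ shows that, on success, $|e^{\I\hat\theta_j}-e^{\I\theta_j}|\le2\eps$ for every $j$. Hence $\theta-\hat\theta$ lies in the cube $[-\pi\eps,\pi\eps]^m$.

The purified final state has the form $\sum_{\mathbf k}e^{\I\mathbf k\cdot\theta}\ket{\Psi_{\mathbf k}}$, where $\mathbf k$ ranges over nonnegative integer vectors with $\|\mathbf k\|_1\le n$. Let $E$ be the final POVM. For uniformly random $\theta$, the error $u=\theta-\hat\theta$ has density
$$
\sum_{\mathbf k,\mathbf l}\sigma_{\mathbf{kl}}\,e^{\I(\mathbf k-\mathbf l)\cdot u},\qquad
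\sigma_{\mathbf{kl}}=\int e^{\I(\mathbf k-\mathbf l)\cdot\hat\theta}\bra{\Psi_{\mathbf l}}E(\mathrm d\hat\theta)\ket{\Psi_{\mathbf k}}.
$$
The matrix $\sigma$ is positive semidefinite with trace one. So the density is a mixture of functions $|f|^2$, where $f\in(\mathbb H^2)^{\otimes m}$ is a polynomial of unit norm and total degree at most $n$. One of these has mass at least $2/3$ on the cube. Fix it.

Let $T_j$ and $M_j$ act on the $j$-th variable, and set
$$
g=\prod_{j=1}^m(\id-T_j)f,\qquad S=\sum_{j=1}^mT_j,\qquad \overline M=\frac1m\sum_{j=1}^mM_j.
$$
The mass of $|f|^2$ on the cube equals $\langle f,g\rangle$, so $\langle f,g\rangle\ge2/3$. Also $\|g\|_2\le1$. The operators $T_j$ commute, and $1-t\le e^{-t}$, so joint functional calculus gives $\langle g,Sg\rangle\le\sup_{x\ge0}xe^{-2x}\le1$. Lemma \ref{lem:hardy} with $\tau=m^{-1/2}$ now yields
$$
\langle g,\overline Mg\rangle\le\frac1{m\tau}+\tau=\frac2{\sqrt m}.
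$$
On the other hand, $\overline M$ is nonnegative and diagonal in the monomial basis. By convexity, its eigenvalues on monomials of degree at most $n$ are at least $(1-4\eps)^{2n/m}\ge e^{-16\eps n/m}$. The component of $g$ on these monomials has norm at least $\langle f,g\rangle\ge2/3$. Therefore
$$
\frac49\,e^{-16\eps n/m}\le\frac2{\sqrt m},\qquad\text{and so}\qquad n\ge\frac{m}{32\eps}\log\frac m{21}.
$$
This is $\Omega(d\log d/\eps)$ for $m\ge42$. For smaller $m$, the claim follows from Theorem \ref{thm:main}(b). This completes the proof of Theorem \ref{thm:diagonal}.

\end{document}
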